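# On the Worst-Case Behavior of Accelerated Block Coordinate Descent with Deterministic Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated coordinate descent method of Fercoq and Richtárik converges at rate $\mathcal O(1/K^2)$ after $K$ passes over $p$ randomly sampled blocks. Kamri, Glineur, Hendrickx and Necoara observed numerically that its cyclic version (CACD) seems to be slower. We ask whether a shorter step, or another deterministic order, can restore part of the acceleration. On coordinate-wise smooth convex functions, with relative step size $\gamma\le 1/p$, we prove that the worst case of (CACD) is of order
$$\frac{p\,\exp(\Theta(\gamma pK))}{1+\gamma pK^2},$$
with absolute constants. As a consequence, the worst case grows exponentially for every fixed step size, already with two blocks. Tuning the step to the horizon gives exactly the order $p/K$, which plain gradient descent also achieves. The lower bound extends to every essentially cyclic order, with constants depending on its period. For $p\ge3$ and every step size, we also construct a single function on $\mathbb R^{p+1}$ on which (CACD) diverges.

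## 1 Introduction

Block coordinate descent (BCD) algorithms evaluate one partial gradient per iteration. When the block is sampled at random, this partial gradient is an unbiased estimate of a multiple of the full gradient, and Nesterov's acceleration carries over [5, 10]. Deterministic orders are simpler to implement, so it is natural to run the same accelerated recursion with such an order.

Kamri et al. [7] study the resulting cyclic algorithm (CACD) through Performance Estimation Problems (PEP). With the standard step sizes $1/L_\ell$, their computations suggest a rate slower than $1/K^2$. For two blocks and four steps, their bound for every fixed order exceeds their bound for the random order.

Without momentum, the usual remedy for a deterministic order is to shorten the step. With step sizes $\gamma/L_\ell$ and small $\gamma$, one cycle resembles one full gradient step. This leads to the following question.

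> How much acceleration survives in a deterministic order if the step size is chosen as well as possible?

We show that none survives.

**Related work.** The closest results are the numerical experiments of [7] and of the earlier paper [6], which treats globally smooth functions. They cover small numbers of cycles. We are not aware of a proof of convergence or divergence for (CACD).

Semidefinite analyses of coordinate descent without momentum appear in [1]. Sun and Ye [11] prove a gap of order $p^2$ between its cyclic and random versions on quadratics. Other cyclic algorithms do achieve $\mathcal O(1/K^2)$, for instance that of Lin, Song and Diakonikolas [8], which extrapolates partial gradients. Our lower bounds concern the scheme of [5].

Accelerated gradient methods are known to accumulate oracle errors [3] and to be exponentially sensitive to their initialization [2]. Here the oracle is exact, and the objective value itself blows up.

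**Contributions and Paper Organization.** Section 2 introduces the algorithm and the tools. Our results are as follows.

(i) In Section 3.1 we prove an exponential lower bound for every essentially cyclic order. The hard function makes the iterates bounce off a succession of walls and gain speed at each bounce.

(ii) In Section 3.2 we prove an upper bound of the same form whenever each cycle is a permutation of the blocks. For (CACD), the two bounds determine the joint dependence on $\gamma$, $p$ and $K$.

(iii) In Section 3.3 we deduce that no fixed step size guarantees convergence, and that the best horizon-dependent step size gives $\Theta(p/K)$.

(iv) In Section 3.4 we prove divergence on a single function in dimension $p+1$, for $p\ge3$.

## 2 Preliminaries

### 2.1 Coordinate-wise smooth functions and the accelerated algorithm

Let $p\ge2$ and write $x=\sum_{\ell=1}^pU_\ell x^{(\ell)}$, where $U_\ell$ is the selection matrix of block $\ell$. Given positive constants $\mathbf L=(L_1,\dots,L_p)$, the class $\mathcal F^{\rm coord}_{0,\mathbf L}$ consists of the differentiable convex functions, with blocks of any finite dimensions, such that
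$$\|\nabla^{(\ell)}f(x+U_\ell h)-\nabla^{(\ell)}f(x)\|\le L_\ell\|h\|\qquad\text{for all }x,h,\ell .$$
An *order* is a map $t:\{0,1,\dots\}\to\{1,\dots,p\}$.

**Algorithm 1 (Accelerated coordinate descent with order $t$).** Given $x_0=z_0$, $\theta_0=1/p$ and $\gamma>0$, compute for $i\ge0$
$$
\begin{aligned}
y_i&=(1-\theta_i)x_i+\theta_iz_i, & u_i&=L_{t(i)}^{-1}U_{t(i)}\nabla^{(t(i))}f(y_i),\\
x_{i+1}&=y_i-\gamma u_i, & z_{i+1}&=z_i-\frac{\gamma}{p\theta_i}u_i,
\end{aligned}
$$
and $\theta_{i+1}=\frac12\big(\sqrt{\theta_i^4+4\theta_i^2}-\theta_i^2\big)$.

The cyclic order $t(i)=(i\bmod p)+1$ gives (CACD). An order is *shuffled* if each cycle $\{pk,\dots,pk+p-1\}$ visits every block once. It is *essentially cyclic with period $M$* if any $M$ consecutive steps visit every block. Shuffled orders are essentially cyclic with period $2p$.

With $\|x\|_{\mathbf L}^2=\sum_\ell L_\ell\|x^{(\ell)}\|^2$, the worst case after $N=pK$ steps in Setting INIT of [7] is
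$$\mathcal W_t(\gamma,K)=\sup\frac{f(x_{N})-f(x_*)}{\|x_0-x_*\|^2_{\mathbf L}} .$$
The supremum is over $f\in\mathcal F^{\rm coord}_{0,\mathbf L}$, minimizers $x_*$ of $f$, and $x_0\neq x_*$. As in [7, Theorem 3.1], rescaling block $\ell$ by $\sqrt{L_\ell}$ shows that $\mathcal W_t$ does not depend on $\mathbf L$. From now on $\mathbf L=(1,\dots,1)$.

Put $|x|_1=\sum_\ell\|x^{(\ell)}\|$ and $|g|_\infty=\max_\ell\|g^{(\ell)}\|$. Adding two copies of the inequality in [7, Lemma 2.2] gives, for every $f$ in the class,
$$|\nabla f(x)-\nabla f(y)|_\infty^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle. \tag{1}$$

The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are also absolute.

**Lemma 2.1.** *Let $a_i=1/\theta_i$ and $v_i=y_i-x_i$. Then $a_{i+1}^2-a_{i+1}=a_i^2$ and $\frac12\le a_{i+1}-a_i\le1$. Moreover $v_0=0$ and*
$$v_{i+1}=\alpha_iv_i-\frac\gamma p\beta_iu_i,\qquad y_{i+1}=y_i+v_{i+1}-\gamma u_i, \tag{2}$$
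*where $\alpha_i=(a_i-1)/a_{i+1}\in(0,1]$ and $\beta_i=(a_i-p)/a_{i+1}\in[0,1]$. For $i\ge1$,*
$$1-\alpha_i\le \frac2{a_{i+1}}\le\frac4i,\qquad 1-\beta_i\le\frac{3p}i. \tag{3}$$

*Proof.* The identity for $a_i$ restates the update of $\theta_i$. It gives $a_{i+1}-a_i=a_{i+1}/(a_{i+1}+a_i)\in[\frac12,1]$, which implies (3). Since $z_i-x_i=a_iv_i$, we have
$$a_{i+1}v_{i+1}=z_{i+1}-x_{i+1}=(a_i-1)v_i-\gamma(a_i/p-1)u_i,$$
and (2) follows. ∎

### 2.2 Reduction to two groups of blocks

Let group 1 consist of the first $\lfloor p/2\rfloor$ blocks and group 2 of the others. Each group has at least $p/3$ blocks. Let $b(i)$ be the group of $t(i)$, and put
$$\tau_i=\min\big\{p,\ \operatorname{dist}(i,\{j:b(j)\ne b(i)\})\big\}.$$

**Definition 2.2.** For $0<\rho\le1$, an order is *$\rho$-balanced* if every interval $I$ of at least $p/\rho$ steps satisfies
$$\sum_{i\in I:\ b(i)=b}\tau_i\ge\rho p|I|\qquad(b=1,2).$$
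In particular, each group then owns at least $\rho|I|$ steps of $I$.

The cyclic order is $\frac1{72}$-balanced for every $p$. Indeed, any $p$ consecutive steps contribute at least $\frac14(p/3)^2$ to each sum, and $I$ contains at least $|I|/(2p)$ disjoint such stretches. Similarly, since $\tau_i\ge1$, an essentially cyclic order with period $M$ is $\frac1{2pM}$-balanced.

We adapt the summation of blocks used in [7, Theorem 3.2]. Let all blocks have dimension $d$, and let $x^b$ be the sum of the blocks in group $b$. If $F$ is convex and 1-smooth on $\mathbb R^d\times\mathbb R^d$, then
$$f(x)=F(x^1,x^2) \tag{4}$$
belongs to $\mathcal F^{\rm coord}_{0,\mathbf L}$. The group sums of the iterates satisfy (2), where $u_i$ keeps component $b(i)$ of $\nabla F(y_i)$ and is zero in the other component. If $y_*$ minimizes $F$, splitting each $y_*^b$ equally among its blocks gives a minimizer $x_*$ of $f$ with
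$$\|x_*\|^2\le 3\|y_*\|^2/p. \tag{5}$$

We will obtain $F$ from the following interpolation theorem.

**Theorem 2.3 (Taylor, Hendrickx and Glineur [12]).** *A finite family $(y_i,g_i,f_i)$ is interpolated by a convex $L$-smooth function if and only if, for all $i,j$,*
$$f_j\ge f_i+\langle g_i,y_j-y_i\rangle+\tfrac1{2L}\|g_i-g_j\|^2 .$$

## 3 Worst-case behavior of the accelerated algorithm

### 3.1 Lower bound on the worst-case convergence rate

**Theorem 3.1.** *For each $\rho\in(0,1]$ there is $c_\rho>0$ with the following property. For all $p\ge2$, $K\ge1$, $0<\gamma\le1/p$ and every $\rho$-balanced order $t$,*
$$\mathcal W_t(\gamma,K)\ge\frac{c_\rho\,p\,\exp(c_\rho\gamma pK)}{1+\gamma pK^2}.$$

The idea is that a bounce off a soft convex wall leaves slack in the interpolation inequalities. We use this slack to add to the gradient a vector orthogonal to the motion. That vector pushes the active group forward and the inactive group backward, but the algorithm reads only the active part. The iterates therefore leave the wall faster than they arrived.

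We work in the two-group space. A *segment* on $[n,n']$ is a family $(y_i,v_i,g_i,f_i)_{n\le i\le n'}$ that obeys (2), with $u_i$ given by component $b(i)$ of $g_i$, and has the following properties for all indices in range and for $b=1,2$.

- **(S1)** $f_j\ge f_i+\langle g_i,y_j-y_i\rangle+\|g_i-g_j\|^2$.
- **(S2)** $f_{n'}=0$, $g_{n'}=0$, and $\langle g_i^b,v_{n'}^b\rangle\le0\le\langle y_{i+1}^b-y_i^b,v_{n'}^b\rangle$.

A *bounce* is a segment that also satisfies:

- **(S3)** $f_n=0$, $g_n=0$, and $v_n^b$ has a nonnegative inner product with each of $g_i^b$, $y_{i+1}^b-y_i^b$ and $v_{n'}^b$.

In the rest of this subsection the order is $\rho$-balanced, $\gamma p\le1$, and $\delta>0$ is sufficiently small in terms of $\rho$ only. Set
$$\eta=\delta\sqrt{\gamma p},\qquad\varepsilon=\delta\eta,\qquad T=\lceil p/\varepsilon\rceil .$$

**Lemma 3.2 (One bounce).** *Let $n\ge T/\varepsilon$, and let the state $(y_n,v_n)$ satisfy $\|v_n^b\|\ge3V>0$ for $b=1,2$. Let $E^b$ be any four-dimensional subspace containing $v_n^b$. There is a bounce on $[n,n+4T]$ starting from this state, with $v_i^b,\ g_i^b,\ y_i^b-y_n^b\in E^b$, such that*
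$$\|v_{n+4T}^b\|^2\ge9V^2\Big(1+\frac{\rho\eta}{20}\Big)\quad(b=1,2),\qquad f_{n+T}\ge\frac{pV^2}{4\gamma}.$$

The proof is given in Appendix A.1. The next lemma supplies the initial velocity.

**Lemma 3.3 (Launch).** *If $\gamma n_0\ge\delta^{-4}$, there is a segment on $[0,n_0]$ with $y_0=v_0=0$, one-dimensional in each group, such that*
$$\|v_{n_0}^b\|\ge c\rho\gamma n_0/p\quad(b=1,2),\qquad\|y_{n_0}\|\le2\gamma n_0^2/p .$$

*Proof.* Note that $n_0\ge p\delta^{-4}$. Fix a unit vector $e$ and run (2) with
$$g_i^1=g_i^2=-\mu_ie,\qquad\mu_i=\min\{1,\,2-2i/n_0\}.$$
All velocities and displacements are nonnegative multiples of $e$, which gives the signs in (S2). Also $\|v_i\|\le\gamma n_0/p$, which gives the bound on $y_{n_0}$.

For $k\ge n_0/4$, (3) gives $\beta_k\ge\frac12$ and $\alpha_k\ge1-16/n_0$. Each group owns at least $\rho n_0/5$ steps in $[n_0/4,n_0/2)$. Hence $\|v_i^b\|\ge c\rho\gamma n_0/p$ for $n_0/2\le i\le n_0$.

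The numbers $s_i=\langle e,y_i^1+y_i^2\rangle$ are strictly increasing. Let $\phi'$ be piecewise affine with $\phi'(s_i)=-\mu_i$, and constant outside $[s_0,s_{n_0}]$. Normalize $\phi(s_{n_0})=0$. The slopes of $\phi'$ are nonnegative and at most
$$\frac{2p}{c\rho\gamma n_0^2}\le\frac{2\delta^8}{c\rho}\le\frac14 .$$
Thus $y\mapsto\phi(\langle e,y^1+y^2\rangle)$ is convex and $\frac12$-smooth, and (S1) holds with $f_i=\phi(s_i)$. ∎

*Proof of Theorem 3.1.* **Short horizons.** Suppose that $\gamma N<4\delta^{-4}$. Take scalar blocks and $f(x)=\phi(\sum_\ell x^{(\ell)})$, where $\phi$ is the Huber function used in [4]: $\phi(s)=s^2/2$ for $|s|\le1$, and $\phi(s)=|s|-\frac12$ otherwise.

Then $|u_i|_1\le1$ and $|v_i|_1\le\gamma i/p$, so $|x_N-x_0|_1\le D:=\frac32\gamma pK^2$. Starting with all coordinates equal to $(2D+1)/p$ gives $f(x_N)\ge D+\frac12$. Therefore
$$\mathcal W_t(\gamma,K)\ge\frac p{2+6\gamma pK^2}.$$
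This suffices, because $\gamma pK$ is bounded in terms of $\rho$.

**Concatenating bounces.** Suppose now that $\gamma N\ge4\delta^{-4}$. Then $N/2\ge2p/\varepsilon^2\ge T/\varepsilon$. Let $m$ be the largest integer such that
$$n_0:=N-1-T-4Tm\ge N/2 .$$
We have $m\ge N/(16T)$, and thus $m\eta\ge\delta^3\gamma N/32$.

Take the launch on $[0,n_0]$ as segment 0, and append $m+1$ bounces. As in resisting-oracle constructions [9], each bounce uses new directions: $E^b$ is spanned by the incoming velocity and three vectors orthogonal to all subspaces used before.

**Interpolation.** Fix a group. Let $E_k$ be its subspace in segment $k$, and let $w_k$ be its normalized velocity at the start of segment $k\ge1$. For $k<k'$, $\xi\in E_k$ and $\xi'\in E_{k'}$, induction on $k'$ gives
$$\langle\xi,\xi'\rangle=\langle\xi,w_{k+1}\rangle\Big(\prod_{r=k+1}^{k'-1}\langle w_r,w_{r+1}\rangle\Big)\langle w_{k'},\xi'\rangle .$$
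By (S2) and (S3), each $g_i$ therefore has a nonpositive inner product with every displacement of a later segment. It has a nonnegative inner product with every displacement of an earlier segment.

Let $i$ belong to a segment that does not contain $j$, and let $r$ be the endpoint of this segment closest to $j$. Then $\langle g_i,y_j-y_r\rangle\le0$, $f_r=0$ and $g_r=0$. So (S1) gives
$$f_i+\langle g_i,y_j-y_i\rangle\le f_i+\langle g_i,y_r-y_i\rangle\le-\|g_i\|^2 .$$
In the segment of $j$, (S1) at the right endpoint gives $f_j\ge\|g_j\|^2$. Hence
$$f_j-f_i-\langle g_i,y_j-y_i\rangle\ge\|g_i\|^2+\|g_j\|^2\ge\tfrac12\|g_i-g_j\|^2 .$$
Pairs within one segment are covered by (S1).

By Theorem 2.3, a convex 1-smooth function $F$ interpolates all the data. It attains its minimum $0$ at $y_{n_0}$. Algorithm 1, applied to (4) from $x_0=0$, generates exactly the constructed group sums.

**The final value.** Put $V=c\rho\gamma n_0/(3p)$, with $c$ from Lemma 3.3. Step $N-1$ lies $T$ steps into the last bounce, so
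$$f_{N-1}\ge\frac{pV^2}{4\gamma}\Big(1+\frac{\rho\eta}{20}\Big)^m .$$
By convexity and $\gamma\le\frac12$, we have $f(x_N)\ge f_{N-1}-\gamma\|g_{N-1}\|^2\ge\frac12f_{N-1}$. By (5), $\|x_0-x_*\|^2\le12\gamma^2n_0^4/p^3$. Dividing, and using $n_0\le pK$, we obtain
$$\mathcal W_t(\gamma,K)\ge\frac{c\rho^2}{\gamma K^2}\exp\big(c\rho\delta^3\gamma pK\big).\qquad∎$$

### 3.2 A matching upper bound

**Theorem 3.4.** *For all $p\ge2$, $K\ge1$, $0<\gamma\le1/p$ and every shuffled order $t$,*
$$\mathcal W_t(\gamma,K)\le\frac{C\,p\,\exp(C\gamma pK)}{1+\gamma pK^2}.$$

The proof is given in Appendix A.2. Since the cyclic order is both shuffled and $\frac1{72}$-balanced, Theorems 3.1 and 3.4 apply to (CACD) with absolute constants.

### 3.3 Optimal constant step sizes

**Theorem 3.5.** *Let $t$ be the cyclic order and $p\ge2$.*

1. *For every fixed $\gamma>0$, $\mathcal W_t(\gamma,K)$ tends to infinity at least exponentially in $K$.*
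2. *For $K\ge C\log p$,*
$$c\,\frac pK\le\inf_{\gamma>0}\mathcal W_t(\gamma,K)\le \mathcal W_t\Big(\frac1{pK},K\Big)\le C\,\frac pK .$$

*Statement 1 and the lower bound in statement 2 hold for every essentially cyclic order, with constants depending on $p$ and on the period.*

*Proof.* The upper bound is Theorem 3.4. For the lower bounds, let $t$ be $\rho$-balanced and assume $c_\rho\le1$.

If $\gamma\le1/p$, Theorem 3.1 gives statement 1, as well as
$$\mathcal W_t(\gamma,K)\ge\frac{c_\rho p\,(1+c_\rho\gamma pK)}{K(1+\gamma pK)}\ge c_\rho^2\,\frac pK .$$

If $\gamma>1/p$, step size $\gamma$ on $f/(\gamma p)$ produces the same iterates as step size $1/p$ on $f$. Therefore
$$\mathcal W_t(\gamma,K)\ge\frac{\mathcal W_t(1/p,K)}{\gamma p}\ge\frac{c_\rho e^{c_\rho K}}{2\gamma K^2}.$$
This completes statement 1. For $\gamma\le p+1$, the right-hand side exceeds $p/K$ once $K\ge C_\rho\log p$, where $C_\rho$ depends only on $\rho$.

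Finally, let $\gamma>p+1$. Take $f(x)=\frac12(\sum_\ell x^{(\ell)})^2$ and $x_0=p^{-1/2}(1,\dots,1)$. Let $X_i,Y_i,Z_i$ be the coordinate sums of $x_i,y_i,z_i$. If $X_i$ and $Z_i$ have the same sign, then $|Y_i|\ge\max\{|X_i|/2,\ \theta_i|Z_i|\}$. Hence
$$X_{i+1}=(1-\gamma)Y_i\qquad\text{and}\qquad Z_{i+1}=Z_i-\frac{\gamma Y_i}{p\theta_i}$$
both have the opposite sign, and $|X_{i+1}|\ge|X_i|$. By induction, $\mathcal W_t(\gamma,K)\ge f(x_0)=p/2$. ∎

**Remark 3.6.** By (1), every function of the class is $p$-smooth. Gradient descent with step $1/p$ therefore has worst case at most $p/(4K+2)$ after $K$ full gradients [4]. For $K\ge C\log p$, optimally tuned (CACD) improves on this by at most a constant factor.

**Remark 3.7.** The hard function depends on the order, in line with the intuition expressed in [7, Section 4.7]. The lower bounds cover forward-backward sweeps and every fixed sequence of permutations. They say nothing about expected performance under random reshuffling.

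### 3.4 Divergence on a single function

The dimension used in Theorem 3.1 grows with $K$. With at least three blocks, a different mechanism gives divergence in a fixed dimension. It uses the quadratic of Sun and Ye [11].

**Theorem 3.8.** *For every $p\ge3$ and $\gamma>0$, there are a function $f\in\mathcal F^{\rm coord}_{0,\mathbf L}$ on $\mathbb R^{p+1}$ with $\min f=0$ and a starting point for which (CACD) satisfies $\limsup_{i\to\infty}f(x_i)^{1/i}>1$.*

*Proof.* On $\mathbb R^p$, let $q(x)=\frac14(\sum_\ell x^{(\ell)})^2+\frac\mu2\|x\|^2$, with $0<\mu\le\frac14$.

**The limiting recursion.** Run (2) on $q$ with $\alpha_i=\beta_i=1$ and $y_0=v_0=0$, adding an impulse $1$ to the first partial derivative used. Writing $u_i=r_ie_{t(i)}$ in the canonical basis, we have
$$y_i=-\gamma\sum_{k<i}\Big(1+\frac{i-k}p\Big)r_ke_{t(k)},\qquad r_i=\mathbf 1_{\{i=0\}}+\frac12\sum_\ell y_i^{(\ell)}+\mu y_i^{(t(i))}.$$
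It follows that $\sum_ir_i\zeta^i=1/\Gamma(\zeta)$, where
$$\Gamma(\zeta)=G(\zeta)+\gamma\mu\frac{\zeta^p(2-\zeta^p)}{(1-\zeta^p)^2},\qquad G(\zeta)=1+\frac\gamma2\Big(\frac\zeta{1-\zeta}+\frac\zeta{p(1-\zeta)^2}\Big).$$
At $\zeta_0=e^{2\pi\mathrm i/p}$ we have $\operatorname{Im}G(\zeta_0)=\frac\gamma4\cot\frac\pi p\ne0$.

In the local coordinate $s=1-\zeta^p$ near $\zeta_0$, the equation $\Gamma=0$ reads $\gamma\mu=-G(\zeta_0)s^2(1+o(1))$. For small $\mu$ it has the two roots
$$s=\pm\sqrt{-\gamma\mu/G(\zeta_0)}\,(1+o(1)).$$
The square root is not purely imaginary, so one root satisfies $|1-s|<1$. Fix such a $\mu$. Then $1/\Gamma$ has a pole in the open unit disk, and $\limsup|r_i|^{1/i}>1$.

**The true coefficients.** Let $A$ be the matrix that advances $(y,v)$ by one cycle of the limiting recursion, and let $\xi$ be the state after the first cycle. Choose
$$1<R<\limsup_k\|A^k\xi\|^{1/k}$$
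such that no eigenvalue of $A$ has modulus $R$. Split states as $\xi'=\xi'_++\xi'_-$ along the spectral subspaces for moduli above and below $R$.

In suitable norms, $A$ expands the first subspace by a factor greater than $R$, and has norm less than $R$ on the second. Every matrix close enough to $A$ therefore preserves the open cone $\{\|\xi'_+\|>\|\xi'_-\|\}$, and multiplies $\|\xi'_+\|$ by at least $R$ on it.

Some $A^k\xi$ lies in this cone, and $\alpha_i,\beta_i\to1$. By continuity, if the impulse is applied to the true recursion at a sufficiently large multiple $n\ge2p$ of $p$, the state enters the cone and grows exponentially. Fix such an $n$.

**Producing the impulse.** Add a coordinate $w$ to block 1. Start from $(x,w)=(0,1)$ on the function
$$f_0(x,w)=q(x)+\tfrac\sigma2\max\{w,0\}^2 .$$
Let $w_i$ be the last coordinate of $y_i$, and take $\sigma\in(0,\frac12]$ so small that $w_{n+1}>0$. By (2), the sequence $w_i$ is nonincreasing, and it is strictly decreasing for $i\ge p$.

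Let $\chi$ be a smooth function, equal to 1 near $(0,w_n)$, with compact support in $\{w_{n+1}<w<w_{n-1}\}$. On this strip the Hessian of $f_0$ is constant and positive definite, and its diagonal blocks have norm at most $\frac34$. For small $\sigma'>0$, the function
$$f=f_0+\sigma'x^{(1)}\chi(x,w)$$
therefore belongs to the class and attains its minimum $0$ at the origin.

The iterates meet the support of $\chi$ only at step $n$, where they receive the impulse $\sigma'$. So the $\mathbb R^p$ part of $(y_i,v_i)$ grows exponentially. Finally,
$$v_i^{(\ell)}=x_{i+1}^{(\ell)}-x_i^{(\ell)}\quad(\ell\ne t(i)),\qquad v_i^{(\ell)}=\alpha_{i-1}\big(x_i^{(\ell)}-x_{i-1}^{(\ell)}\big)\quad(\ell=t(i)).$$
Since $y_i=x_i+v_i$, the $\mathbb R^p$ part of $x_i$ grows exponentially along a subsequence. As $q$ is positive definite, so does $f(x_i)$. ∎

## 4 Conclusion

We determined the worst case of (CACD) for relative step sizes up to $1/p$, up to absolute constants in the prefactor and in the exponent. Shortening the step only postpones the instability, which sets in after about $1/\gamma$ iterations. The step must therefore be of order $1/(pK)$, and this cancels the gain from momentum. No essentially cyclic order improves the dependence on $K$.

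We did not optimize the constants, and those of the lower bound are very small. Our results do not cover step sizes that vary along the run, relative step sizes that differ between blocks, or arbitrary orders with unbounded gaps. Divergence on a single finite-dimensional function with two blocks and small $\gamma$ also remains open.

## Appendix

### A.1 Proof of Lemma 3.2

Multiplying all vectors by $1/V$ and all values by $1/V^2$, we may assume $V=1$. Put
$$n'=n+4T,\qquad\lambda=\frac p{\gamma T^2},\qquad\kappa=\frac\eta{\gamma T},\qquad s_i=\frac{i-n}T,\qquad J=\{i:\tfrac14\le s_i\le\tfrac34\}.$$
We have $p/T\le\varepsilon$, $T/n\le\varepsilon$ and $\varepsilon\le\eta\le\delta$. Together with (3), this gives for $i\ge n$
$$1-\alpha_i=O(\varepsilon/T),\quad1-\beta_i=O(\varepsilon),\quad\gamma\lambda\le\varepsilon/T,\quad\lambda\le\delta^4,\quad\kappa^2=\delta^2\lambda,\quad\kappa p=\eta\lambda T. \tag{6}$$

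We use four coordinates in each group. The first two meet walls, the third gains speed, and the fourth receives no force.

**Step 1: two walls.** Let $\omega_1=1$ and $\omega_2=3$. For $k=1,2$, start from $Y_{k,n}=0$ and $W_{k,n}=1$, write $P_{k,i}=\max\{Y_{k,i},0\}$, and define
$$W_{k,i+1}=\alpha_iW_{k,i}-\frac{\beta_i\omega_k^2}{T^2}P_{k,i},\qquad Y_{k,i+1}=Y_{k,i}+W_{k,i+1}-\gamma\lambda\omega_k^2P_{k,i}.$$

By (6), the pair $(Y_{k,i}/T,W_{k,i})$ follows the Euler scheme with step $1/T$ for
$$\xi_k''=-\omega_k^2\max\{\xi_k,0\},\qquad\xi_k(0)=0,\quad\xi_k'(0)=1,$$
up to an error per step of $O(\varepsilon/T)$ times the norm of the pair. The solution is $\xi_k(s)=\sin(\omega_ks)/\omega_k$ for $s\le\pi/\omega_k$, and $\xi_k(s)=\pi/\omega_k-s$ afterwards.

The vector field is Lipschitz and $1/T\le\varepsilon$. The discrete Gronwall inequality therefore gives, on $[n,n']$,
$$\frac{Y_{k,i}}T=\xi_k(s_i)+O(\varepsilon),\qquad W_{k,i}=\xi_k'(s_i)+O(\varepsilon),\qquad Y_{k,i+1}-Y_{k,i}=\xi_k'(s_i)+O(\varepsilon). \tag{7}$$
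In particular $P_{k,n}=P_{k,n'}=0$, and $P_{k,i}\ge T/5$ for $i\in J$.

Write $P_i=(P_{1,i},P_{2,i})$. We claim that
$$\|P_i-P_j\|\ge|i-j|/20\qquad(i\in J,\ n\le j\le n'). \tag{8}$$
If $s_j\le\frac65$, then $Y_{1,\cdot}$ is nonnegative between $i$ and $j$ and increases by at least $\frac13$ per step, because $\cos\frac65>\frac13$. If $s_j>\frac65$, then $P_{2,j}=0$ because $\frac65>\frac\pi3$, whereas $P_{2,i}\ge T/5\ge|i-j|/20$. This proves (8).

The impulse that wall $k$ gives to group $b$, and its share of the total, are
$$I_k^b=\sum_{n\le i<n',\ b(i)=b}\frac{\beta_i\omega_k^2}{T^2}P_{k,i},\qquad r_k^b=\frac{I_k^b}{I_k^1+I_k^2}.$$
Since $W_{k,n'}=-1+O(\varepsilon)$, we have $I_k^1+I_k^2=2+O(\varepsilon)$. Balance on $J$ gives $r_k^b\ge c\rho$.

**Step 2: the push.** Define
$$\psi_i^b=\min\big\{p,\ \operatorname{dist}(i,\{j:j\notin J\text{ or }b(j)\ne b\})\big\}.$$
This sequence is 1-Lipschitz in $i$, and it vanishes unless $i\in J$ and $b(i)=b$. Starting from $S_n^b=1$, put
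$$S_{i+1}^b=\alpha_iS_i^b+\frac{\eta\beta_i}{pT}\psi_i^b,\qquad\Delta_i^b=S_{i+1}^b+\frac\eta T\psi_i^b .$$
By (6),
$$S_i^b=1+O(\eta),\qquad\Delta_i^b=1+O(\eta),\qquad\Delta_{i+1}^b-\Delta_i^b=O(\eta/T). \tag{9}$$
For $\frac13\le s_i\le\frac23$ we have $\psi_i^{b(i)}=\tau_i$. Balance on this interval, which has at least $T/4$ steps, gives
$$S_{n'}^b\ge1+\rho\eta/4-O(\varepsilon). \tag{10}$$

Now define $h_i=(h_i^1,h_i^2)\in\mathbb R^2$ by
$$h_i=\kappa\psi_i^1\Big(-1,\ \frac{\Delta_i^1}{\Delta_i^2}\Big)+\kappa\psi_i^2\Big(\frac{\Delta_i^2}{\Delta_i^1},\ -1\Big).$$
This vector vanishes outside $J$ and is orthogonal to $\Delta_i=(\Delta_i^1,\Delta_i^2)$. Its active component is $h_i^{b(i)}=-\kappa\psi_i^{b(i)}$. By (6) and (9),
$$\|h_i\|=O(\eta\lambda T),\qquad\|h_{i+1}-h_i\|=O(\kappa). \tag{11}$$

**Step 3: the data.** Since $\|v_n^b\|\ge3$, we can choose orthonormal coordinates in $E^b$ such that
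$$v_n^b=(r_1^b,\ r_2^b,\ 1,\ R^b),\qquad R^b\ge\sqrt6 .$$
In these coordinates, set
$$g_i^b=\big(\lambda P_{1,i},\ 9\lambda P_{2,i},\ h_i^b,\ 0\big),\qquad f_i=\frac\lambda2\big(P_{1,i}^2+9P_{2,i}^2\big),$$
and generate $(y_i,v_i)$ by (2). Both $f_i$ and $g_i$ vanish at $n$ and at $n'$.

For $k=1,2$, we have $r_k^1+r_k^2=1$, and coordinate $k$ of the gradient is the same in both groups. Hence, whatever the order, coordinate $k$ of $y_i^b-y_n^b$, summed over $b$, equals $Y_{k,i}$. The third coordinates of $v_i^b$ and $y_{i+1}^b-y_i^b$ are $S_i^b$ and $\Delta_i^b$.

Up to an error $O(\varepsilon)$, coordinate $k\in\{1,2\}$ of $v_i^b$ decreases from $r_k^b$ to $r_k^b-I_k^b=-r_k^b+O(\varepsilon)$. Thus
$$v_{n'}^b=\big(-r_1^b+O(\varepsilon),\ -r_2^b+O(\varepsilon),\ S_{n'}^b,\ (1-O(\varepsilon))R^b\big). \tag{12}$$
By (10) and $\varepsilon=\delta\eta$, for small $\delta$ we get
$$\|v_{n'}^b\|^2\ge(1-O(\varepsilon))\|v_n^b\|^2+\frac{\rho\eta}2\ge9\Big(1+\frac{\rho\eta}{20}\Big).$$
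By (7), $f_{n+T}\ge\frac12\lambda T^2(\sin1-O(\varepsilon))^2\ge p/(4\gamma)$.

**Step 4: the signs in (S2) and (S3).** We have $\gamma\|u_i\|=O(\varepsilon)$. So every velocity and every displacement in group $b$ has its first three coordinates bounded by $1+O(\eta)$ in absolute value, and its fourth coordinate at least $\sqrt6-O(\varepsilon)$. Any two such vectors have a positive inner product.

The wall coordinates contribute a nonnegative amount to $\langle g_i^b,v_n^b\rangle$. By (12) and $r_k^b\ge c\rho$, they contribute a nonpositive amount to $\langle g_i^b,v_{n'}^b\rangle$. Outside $J$ there is no other contribution. On $J$ these amounts have size at least $c\rho\lambda T$, which dominates the contribution $O(\eta\lambda T)$ of $h_i^b$.

**Step 5: inequality (S1).** Let $\Sigma_{ij}\in\mathbb R^2$ collect the third coordinates of $y_j-y_i$. From
$$\tfrac12P_{k,j}^2-\tfrac12P_{k,i}^2-P_{k,i}(Y_{k,j}-Y_{k,i})\ge\tfrac12(P_{k,j}-P_{k,i})^2$$
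we obtain
$$f_j-f_i-\langle g_i,y_j-y_i\rangle-\|g_i-g_j\|^2\ge\Big(\frac\lambda2-162\lambda^2\Big)\|P_i-P_j\|^2-|\langle h_i,\Sigma_{ij}\rangle|-\|h_i-h_j\|^2 .$$

If neither index is in $J$, the last two terms vanish. Otherwise, (9) gives $\Sigma_{ij}=(j-i)\Delta_i+O(\eta|i-j|^2/T)$. Since $h_i\perp\Delta_i$, it follows from (11), (6) and (8) that
$$|\langle h_i,\Sigma_{ij}\rangle|+\|h_i-h_j\|^2=O(\eta^2\lambda+\kappa^2)\,|i-j|^2=O(\delta^2\lambda)\,\|P_i-P_j\|^2 .$$
As $\lambda\le\delta^4$, (S1) holds in both cases for small $\delta$. ∎

### A.2 Proof of Theorem 3.4

Assume $x_*=0$, $f(x_*)=0$ and, by scaling, $\|x_0\|=1$. Write $g_i=\nabla f(y_i)$. By (1), $|\nabla f(x)|_\infty\le|x|_1$, and hence $f(x)\le|x|_1^2\le p\|x\|^2$.

**Step 1: a crude bound.** Let $\nu=\sqrt{\gamma/p}$, so that $\gamma\le\nu\le1$. By (2) and $|u_i|_1\le|y_i|_1$, the quantity $|y_i|_1+|v_i|_1/\nu$ grows by a factor at most $1+3\nu$ per step. Also $|x_N|_1\le(1+\gamma)|y_{N-1}|_1$. Therefore
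$$f(x_N)\le p\exp\big(6\sqrt{\gamma p}\,K\big).$$
This proves the theorem when $\gamma pK^2\le1$. It also proves it when $\gamma p\ge c_0$, for any fixed absolute constant $c_0>0$. It remains to show that
$$f(x_N)\le \frac{Ce^{C\gamma pK}}{\gamma K^2}\qquad\text{when }\gamma p\le c_0 .$$

**Step 2: the potential.** We use the potential of [5],
$$\Phi_i=\frac\gamma{p^2}(a_i^2-a_i)f(x_i)+\frac12\|z_i\|^2,\qquad\Phi_0\le\frac32 .$$
Convexity and block smoothness give, respectively,
$$a_i^2f(y_i)\le(a_i^2-a_i)f(x_i)+a_i\langle g_i,z_i\rangle,\qquad f(x_{i+1})\le f(y_i)-\gamma\big(1-\tfrac\gamma2\big)\|u_i\|^2 .$$
Expanding $\|z_{i+1}\|^2$ and using $\gamma\le\frac12$, we get
$$\Phi_{i+1}-\Phi_i\le\frac{\gamma a_i}{p^2}\langle g_i-pu_i,z_i\rangle-\frac{\gamma^2a_i^2}{4p^2}\|u_i\|^2 . \tag{13}$$

For the cycle $I_k=\{pk,\dots,pk+p-1\}$, put $\bar u_k=\sum_{i\in I_k}u_i$, which is a sum of orthogonal vectors. With $D_i=|g_{i+1}-g_i|_\infty$, define
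$$G_k=\gamma(k+1)\|\bar u_k\|,\qquad H_k=\gamma(k+1)\,p\Big(\sum_{i\in I_k}D_i^2\Big)^{1/2}.$$
Each block of $\bar u_k$ is the corresponding block of some $g_j$ with $j\in I_k$. Using also Lemma 2.1, we have for $pk\le i\le pk+p$
$$\tfrac12p(k+1)\le a_i\le2p(k+1),\qquad\gamma(k+1)\|g_i-\bar u_k\|\le H_k,\qquad\|z_i-z_{pk}\|\le2G_k. \tag{14}$$

With all indices in $I_k$,
$$\sum_ia_i\langle g_i-pu_i,z_i\rangle=\sum_ia_i\langle g_i-\bar u_k,z_i\rangle+\sum_{i,j}\Big[(a_i-a_j)\langle u_j,z_j\rangle+a_i\langle u_j,z_i-z_j\rangle\Big].$$
Block $t(j)$ of $z$ changes only once in the cycle, in the direction $-u_j$. Hence $\langle u_j,z_i-z_j\rangle\le0$ and $\sum_j|\langle u_j,z_j\rangle|\le\|\bar u_k\|\,\|z_{pk}\|$. Since $|a_i-a_j|\le p$, summing (13) over the cycle gives
$$\Phi_{p(k+1)}-\Phi_{pk}\le-\frac{G_k^2}{16}+2H_k\big(\|z_{pk}\|+2G_k\big)+\frac{G_k\|z_{pk}\|}{k+1}. \tag{15}$$

**Step 3: the variation of the gradient.** Define
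$$\Lambda_m=\max_{k\le m}\Phi_{pk}+\sum_{k<m}G_k^2,\qquad\mathcal H_m^2=\sum_{k<m}H_k^2 .$$
We claim that
$$\mathcal H_m^2\le C\gamma p\,\Lambda_m. \tag{16}$$

We first bound the velocities. As observed in [5], $x_i$ is a convex combination of $z_0,\dots,z_i$. This follows by induction from
$$x_{i+1}=(1-\theta_i)x_i-(p-1)\theta_iz_i+p\theta_iz_{i+1},$$
because $z_i$ has weight at least $p\theta_i$ in $x_i$, and $(1-\theta_i)p\ge p-1$.

Each block of $z_i$ equals its value at one of the two ends of the cycle. So $\|z_i\|\le2\sqrt{\Lambda_m}$ for $i\le pm$, and thus $\|v_i\|=\|z_i-x_i\|/a_i\le4\sqrt{\Lambda_m}/a_i$. By (14), the numbers $Q_i=\gamma p\langle g_i,v_i\rangle$ satisfy
$$|Q_i|\le8\sqrt{\Lambda_m}\,\frac{G_k+H_k}{(k+1)^2}\qquad(k<m,\ pk\le i\le pk+p). \tag{17}$$

Next, (1) and (2) give
$$D_i^2\le\langle g_{i+1}-g_i,\,v_{i+1}-\gamma u_i\rangle\le\frac{Q_{i+1}-\alpha_iQ_i}{\gamma p}+\frac\gamma p\|u_i\|^2+\gamma D_i\|u_i\| .$$
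Use $\gamma D_i\|u_i\|\le\frac12D_i^2+\frac\gamma{2p}\|u_i\|^2$, multiply by $2\gamma p(k+1)^2$, and sum over $I_k$:
$$\frac{H_k^2}{\gamma p}\le3G_k^2+2(k+1)^2\Big(Q_{p(k+1)}-Q_{pk}+\sum_{i\in I_k}(1-\alpha_i)Q_i\Big).$$
By (3) and (14), $\sum_{i\in I_k}(1-\alpha_i)\le4/(k+1)$. Summation by parts gives
$$\sum_{k<m}(k+1)^2\big(Q_{p(k+1)}-Q_{pk}\big)=m^2Q_{pm}-\sum_{k<m}(2k+1)Q_{pk}.$$
By (17) and the Cauchy–Schwarz inequality,
$$\frac{\mathcal H_m^2}{\gamma p}\le3\Lambda_m+C\sqrt{\Lambda_m}\Big(G_{m-1}+H_{m-1}+\sum_{k<m}\frac{G_k+H_k}{k+1}\Big)\le C\big(\Lambda_m+\sqrt{\Lambda_m}\,\mathcal H_m\big).$$
Since $\gamma p\le1$, this implies (16).

**Step 4: conclusion.** Sum (15) over $k<j$, for each $j\le m$. Using $\|z_{pk}\|^2\le2\Lambda_k$, (16) and the Cauchy–Schwarz inequality, we obtain
$$\Lambda_m\le C+C\sqrt{\gamma p}\,\Lambda_m+C\sqrt{\Lambda_m}\,\Big(\sum_{k<m}\big(\gamma p+(k+1)^{-2}\big)\Lambda_k\Big)^{1/2}.$$
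If $c_0$ is small enough, the second term can be absorbed into the left-hand side. Young's inequality then gives
$$\Lambda_m\le C+C\sum_{k<m}\big(\gamma p+(k+1)^{-2}\big)\Lambda_k .$$
By the discrete Gronwall inequality, $\Lambda_K\le Ce^{C\gamma pK}$. Finally $a_N^2-a_N=a_{N-1}^2\ge p^2K^2/4$, so
$$f(x_N)\le\frac{4\Lambda_K}{\gamma K^2}\le\frac{Ce^{C\gamma pK}}{\gamma K^2}.\qquad∎$$
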